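# Gradient Coding with Decoded Block Leverage Score Sampling: Optimal Recovery Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Leverage score gradient coding replicates the blocks of a data matrix so that the servers which respond in time form an importance sample. For a matrix with $d$ columns, summing the responses gives an $\ell_2$-subspace embedding of distortion $\epsilon$ after about $d\log d/\epsilon^2$ responses, and in general no sooner. We determine what is gained by decoding. An explicit, unbiased linear decoder lowers this number to $O(d/\epsilon^2+d\log d/\epsilon)$, and no sampling distribution, replication scheme or decoder does better. Once $q\gg d\log^2q$, a decoded sample of $q$ rows has distortion at most $(2+o(1))\sqrt{d/q}$. This matches a dense Gaussian sketch, and the constant is sharp. Both upper bounds follow from a general inequality: changing the weights of a sum of independent random matrices by a small fraction removes the logarithm from the variance term of the matrix Bernstein bound. For well-conditioned blocks of $\tau$ rows, we construct networks that need $O\big(\frac d\tau(\log(2\tau)/\epsilon^2+\log d/\epsilon)\big)$ responses, and prove a matching lower bound for $\epsilon^{-3}\le\tau\le\sqrt d$.

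**Index Terms:** Coded Computing, Stragglers, Leverage Scores, Subspace Embeddings, Spectral Sparsification, Matrix Concentration.

## I. Introduction

Leverage score sampling is the standard way to compress a tall matrix while keeping some of its actual rows. With $q$ independent samples its distortion is $O(\sqrt{d\log d/q})$ [2]–[4], and the identity matrix shows that this is tight. A Gaussian sketch has distortion about $2\sqrt{d/q}$, but it mixes all the rows. The sparsifiers of Batson, Spielman and Srivastava [5] attain the Gaussian rate with actual rows, but their algorithm must choose those rows.

Charalambides, Pilanci and Hero [1] observed that a network with stragglers can carry out leverage score sampling by itself. They replicate each block of $\tau$ rows in proportion to its block leverage score, and the central server adds up whichever partial gradients arrive. In such a gradient coding (GC) scheme nobody chooses the sample, so [5] does not apply. The central server can still choose the *coefficients* of the responses. This raises two questions. How many responses are needed if it chooses them well? Can a block of $\tau$ rows do the work of $\tau$ samples?

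On the second question, [1, Theorem 1] states that about $(d/\tau)\log d/\epsilon^2$ blocks always suffice. This needs an additional hypothesis. If block $i$ consists of $\tau$ copies of $e_i^\top$, then every sketch with fewer than $d$ blocks is singular, however large $\tau$ is. The matrix Chernoff bound gives the statement with $\tau$ replaced by the smallest stable rank $s$ of a block. We take this corrected bound as the baseline.

Our contributions are:

1. a reweighted matrix Bernstein inequality, with leading term $2\sigma$ in place of $\sigma\sqrt{2\log d}$ (Theorem 1);
2. an unbiased linear decoder that gives ordinary block leverage score sampling the Gaussian rate (Corollary 1);
3. networks whose recovery threshold scales with $d/\tau$ (Theorem 2);
4. lower bounds for all replications and decoders (Theorem 3), and optimality of the constant $2$ (Proposition 2).

Section II fixes the model. Section III presents the results and ends with a synopsis of the regimes in which they are tight. The longer proofs are in Appendices A–C.

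### A. Related Work on Sampling and Sparsification

Sparsifiers with $O(d/\epsilon^2)$ terms exist for summands of any rank [6], and can be computed quickly for graphs [7]. Kathuria [8] proved a Kadison–Singer theorem with logarithmic dependence on the rank, and Akbas and Sra [9] proved a small-ball estimate for Gaussian matrix series. We use both in Theorem 2. All these sparsifiers select their own support. Running one on an independent sample does not reduce the number of draws, because it approximates the sample and inherits its error. The optimal-dimension embeddings of [10]–[12] form linear combinations of rows.

Our decoder is a regression estimator, as used in survey calibration [13] and Monte Carlo integration [14]. The idea of suppressing the top eigendirections of a random matrix's covariance is due to Bansal, Jiang and Meka [15]. It makes the matrix *intrinsically free* in the sense of [16], [17]. Our analysis shows that this can be done by small changes to the surviving terms alone, even when almost all terms are erased.

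The moment bound we need (Lemma 1) uses creation and annihilation operators, a viewpoint developed for matrix concentration in [18]. We prove the form required here and claim no priority for it. The Gaussian projection in Appendix B follows Rothvoss [19].

### B. Related Work on Approximate GC

GC was introduced in [20]. The advantage of optimal over fixed decoding coefficients was studied in [21], [22], where the error is the distance of the decoded coefficient vector from the all-ones vector. As in [1], we measure the error against the data, so most blocks may be absent altogether. Table I compares the resulting bounds.

| Method | Tolerates stragglers | Decoding | Number of blocks, up to constants |
|---|---|---|---|
| Leverage score sampling [1]–[4] | Yes | None | $d\log d/(s\epsilon^2)$ |
| Sparsifiers [5], [6] | No | – | $d/\epsilon^2$ |
| Repeated halving with [8] | No | – | $d\log(2\tau)/(s\epsilon^2)$ |
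| Corollary 1 | Yes | Linear | $d/(s\epsilon^2)+d\log d/(\sqrt s\,\epsilon)$ |
| Theorem 2 | Yes | Optimal | $d\log(2\tau)/(s\epsilon^2)+d\log d/(s\epsilon)$ |

*Table I. Blocks sufficient for distortion $\epsilon$. For single rows, $s=\tau=1$.*

## II. Notation and Background

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F$ and $\|\cdot\|_*$ for the Frobenius and nuclear norms. The matrix inner product is $\langle X,Y\rangle=\operatorname{tr}X^\top Y$. For a random matrix, $\|Y\|_{L^p}=(\mathbb E\|Y\|^p)^{1/p}$. The letter $C$ denotes absolute constants that may change between occurrences. The *covariance operator* of a centered random matrix $Y$ is the map $Q\mapsto\mathbb E[\langle Y,Q\rangle Y]$.

### A. Block Leverage Scores

Let $A\in\mathbb R^{N\times d}$ have full column rank and consist of $K$ nonzero blocks of $\tau$ rows. Let $U$ be an orthonormal basis of its column space, with corresponding blocks $U_i$. Put $M_i=U_i^\top U_i$, so that $\sum_iM_i=I$, and define

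$$\Pi_i=\frac{\operatorname{tr}M_i}{d},\qquad s=\min_i\frac{\operatorname{tr}M_i}{\|M_i\|},\qquad \Lambda=\sum_i\|M_i\|.$$

The $\Pi_i$ are the normalized block leverage scores [1], [23]. We have $1\le s\le\tau$ and $\max\{1,d/\tau\}\le\Lambda\le d/s$. We call the blocks *well-conditioned* if $s\ge\tau/3$.

### B. Coded Computing Model

There are $m$ servers, and server $j$ holds block $i_j$. The indices $i_j$ are independent and may be deterministic. They induce the distribution $\bar\Pi_i=\frac1m\sum_j\Pr[i_j=i]$. Independently of everything else, server $j$ responds ($\xi_j=1$) with probability $\rho$, and otherwise straggles ($\xi_j=0$). The expected number of responses is $q=\rho m$.

Deterministic placements are the *expansion networks* of [1]. Sampling with replacement is the case $\rho=1$ with identically distributed $i_j$.

### C. Decoding and Subspace Embedding

A *decoding* is a vector $c\in\mathbb R^K$ supported on the blocks held by responsive servers. Its *distortion* is $\|\sum_ic_iM_i-I\|$, and $\mathrm{err}$ denotes the least distortion of any decoding. If $c\ge0$, distortion $\epsilon$ means that $\operatorname{diag}(\sqrt{c_i})\otimes I_\tau$ is a $(1\pm\epsilon)$ $\ell_2$-subspace embedding.

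For fixed $\rho\le1/2$, the *recovery threshold* $q^\star(A,\epsilon)$ is the least $q$ for which some expansion network has $\Pr[\mathrm{err}\le\epsilon]\ge1/2$. Our bounds on it are uniform in $\rho$.

Distortion governs the accuracy of the gradient. Let $g_i(x)=2A_i^\top(A_ix-b_i)$, $g=\sum_ig_i$ and $\hat g=\sum_ic_ig_i$.

**Proposition 1.** *If $c$ has distortion at most $\epsilon$ for the column space of $[A\ \,b]$, then*

$$|\langle z,\hat g(x)-g(x)\rangle|\le2\epsilon\|Az\|\,\|Ax-b\|\qquad\text{for all }x,z.$$

*Conversely, this inequality implies distortion at most $\epsilon$ for $A$.*

*Proof.* Let $D=\operatorname{diag}(c)\otimes I_\tau$. The left side is $2|(Az)^\top(D-I)(Ax-b)|$, and both vectors lie in the column space of $[A\ \,b]$. For the converse, replace $x$ by $tx$, divide by $t$, and let $t\to\infty$. ∎

## III. Decoding Leverage Score Codes

### A. Reweighted Sums of Random Matrices

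Let $X_1,\dots,X_m$ be independent symmetric $d\times d$ random matrices, each taking finitely many values. Suppose that

$$\|X_j\|_F\le F,\qquad\Big\|\sum_j\mathbb EX_j^2\Big\|\le\sigma^2,\qquad\sum_j\Pr[X_j\ne0]\le q .$$

Put $\bar X_j=X_j-\mathbb EX_j$, and let $\mathcal K$ be the covariance operator of $\sum_j\bar X_j$, acting on symmetric matrices. For $\theta>0$ define

$$w_j=1-\Big\langle\bar X_j,\ (\mathcal K+\theta)^{-1}\sum_{l\ne j}\bar X_l\Big\rangle. \tag{1}$$

Thus a term is weighted down when it is aligned with the error of the other terms. Since those terms are centered and independent of $X_j$, we have $\mathbb E[w_j\mid X_j]=1$.

**Theorem 1.** *There are absolute constants $C_0,C$ such that the following holds. Let $\eta\in(0,1]$, $\delta\in(0,1)$, $L=\log(4(d+q)/\delta)$ and $\theta=C_0F^2L/\eta^2$. With probability at least $1-\delta$, every $j$ with $X_j\ne0$ has $|w_j-1|\le\eta$, and*

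$$\Big\|\sum_jw_jX_j-\sum_j\mathbb EX_j\Big\|\le(2+\eta)\,\sigma+\frac{CFL}{\eta}.$$

The proof is in Appendix A. To first order, the weights replace the error $E=\sum_j\bar X_j$ by $\theta(\mathcal K+\theta)^{-1}E$. This does not increase the matrix variance, and it caps the covariance operator at $\theta/4$, which removes the logarithm. The remaining work is to bound a quadratic remainder without losing that logarithm again.

### B. GC with Linear Decoding

We apply Theorem 1 to $X_j=\xi_jM_{i_j}/(q\bar\Pi_{i_j})$. The central server outputs

$$\hat g=\sum_{j:\,\xi_j=1}\frac{w_j}{q\bar\Pi_{i_j}}\,g_{i_j}. \tag{2}$$

The scheme of [1] is the case $w_j\equiv1$.

**Corollary 1.** *Suppose that $\bar\Pi_i\ge\beta\Pi_i$ for all $i$. The decoder (2) is unbiased. With probability at least $1-\delta$, its weights lie in $[1-\eta,1+\eta]$ and its distortion is at most*

$$(2+\eta)\sqrt{\frac d{\beta qs}}+\frac{C\,dL}{\eta\beta q\sqrt s}.$$

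*Proof.* Unbiasedness follows from $\mathbb E[w_j\mid i_j,\xi_j]=1$. We have $\|M_i\|\le d\Pi_i/s$ and $\|M_i\|_F^2\le\|M_i\|\operatorname{tr}M_i\le(d\Pi_i)^2/s$. Hence we may take $F=d/(\beta q\sqrt s)$. Since $X_j^2\preceq\frac d{\beta qs}X_j$ and $\sum_j\mathbb EX_j=I$, we may take $\sigma^2=d/(\beta qs)$. ∎

Take $\beta=1$. For every matrix and every partition into blocks,

$$q=O\Big(\frac d{\epsilon^2}+\frac{d\log(2d/\delta)}\epsilon\Big)$$

responses give a $(1\pm\epsilon)$ embedding. In particular, when $\epsilon\le1/\log d$, an independent leverage score sample of the optimal size $O(d/\epsilon^2)$ already supports a sparsifier.

If $q\gg dL^2$, we can let $\eta\to0$ slowly, and the distortion is at most $(2+o(1))\sqrt{d/(qs)}$. For $s=\tau$, this equals to first order the distortion of a Gaussian sketch with the same number $q\tau$ of rows.

In an expansion network, $X_j=\xi_jZ_j$ for fixed matrices $Z_j$, and (1) takes the following form.

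> **Algorithm 1: Linearly decoded leverage score GC**
>
> *Once:* form $\Gamma_{jl}=\langle Z_j,Z_l\rangle$ and $H=(\theta I+\rho(1-\rho)\Gamma)^{-1}\Gamma$.
>
> *At each iteration:*
> 1. Observe the response pattern $\xi$.
> 2. For each responsive $j$, set $w_j=1-(1-\rho)\sum_{l\ne j}H_{jl}(\xi_l-\rho)$.
> 3. Take a descent step along (2).

The servers work exactly as in [1], and no linear system is solved during the iterations.

### C. Optimal Expansion Networks for Blocks

The second term in Corollary 1 improves with the block size only through $\sqrt s$. By also choosing the replication, we obtain the full saving.

**Theorem 2.** *For every $A$, $\rho\in(0,1]$ and $\epsilon\in(0,1/2]$, there is an expansion network with $\mathbb E[\mathrm{err}]\le\epsilon$ and*

$$q\le C\Lambda\Big(\frac{\log(2\tau)}{\epsilon^2}+\frac{\log(2d)}\epsilon\Big).$$

The proof is in Appendix B. It starts from a sparsifier whose terms have small norm. Replicating every term $\log(1/\epsilon)$ times would give the theorem with that extra factor. We show that only an $O(\sqrt\epsilon)$ fraction of the terms need such protection, since decoding compensates for the loss of a random half of the others. Unlike Algorithm 1, this construction is existential, and its decoder may be biased and use negative coefficients.

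### D. Lower Bounds

**Theorem 3.** *There are absolute constants $\epsilon_0,c_0>0$ such that the following holds. Let $\epsilon\le\epsilon_0$, and let $d/\tau\ge\epsilon^{-2}$ be an even integer. Then some $A$ with well-conditioned blocks of $\tau$ rows has*

$$q^\star(A,\epsilon)\ge c_0\,\frac d\tau\Big(\frac{\ell}{\epsilon^2}+\frac{\log(d/\tau)}\epsilon\Big),$$

*where $\ell=\log\tau$ if $\tau\ge\epsilon^{-3}$, and $\ell=1$ otherwise. The same bound holds for sampling with replacement from any distribution.*

**Proposition 2.** *Let $d\to\infty$ and $q=kd$, where $k\to\infty$ and $k\le d^{1/4}$. There are matrices, with $\tau=1$, for which the following holds with probability tending to one. Every nonnegative reweighting of $q$ leverage score samples has distortion at least $(2-o(1))\sqrt{d/q}$.*

Both proofs are in Appendix C.

### E. Synopsis

Assume the hypotheses of Theorem 3 and $\tau\le\sqrt d$. Over all matrices with well-conditioned blocks, the worst-case recovery threshold has the following order.

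| Regime | Recovery threshold | Attained by |
|---|---|---|
| $\tau=O(1)$ | $d/\epsilon^2+d\log d/\epsilon$ | Corollary 1 |
| $\tau\le(\epsilon\log d)^{-2}$ | $d/(\tau\epsilon^2)$ | Corollary 1 |
| $\tau\ge\epsilon^{-3}$ | $(d/\tau)(\log\tau/\epsilon^2+\log d/\epsilon)$ | Theorem 2 |

To obtain an expansion network from Corollary 1, draw the placement independently from $\Pi$ and fix an outcome with at least the average success probability. Theorem 2 applies through Markov's inequality. Outside these regimes, Theorems 2 and 3 differ by a factor $O(\log2\tau)$.

## IV. Conclusion and Future Work

The cost $d\log d/\epsilon^2$ of leverage score sampling comes from its fixed weights. With decoding it splits into two necessary costs: $d/\epsilon^2$ for representing the matrix, and $d\log d/\epsilon$ for collecting rows that nothing else can replace. For single rows, leverage scores together with one linear map are optimal among all schemes.

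Three questions remain. We have not determined the threshold in the intermediate range of $\tau$, where we expect $\log(2+\tau\epsilon^2)$ to replace $\log(2\tau)$. We do not know whether Theorem 2 holds for plain sampling in proportion to $\|M_i\|$. Finally, our results count responses and do not optimize preprocessing, which in Algorithm 1 can cost more than solving one regression problem.

## Appendix A: Proofs of Subsection III-A

**Lemma 1.** *Let $Y=\sum_jY_j$ be a sum of independent, centered, finitely valued symmetric matrices. Suppose that $\|\mathbb EY^2\|\le\sigma^2$, that $\|Y_j\|\le R$, and that the covariance operator of $Y$ has norm at most $v^2$. Then for every unit vector $u$ and integer $p\ge1$,*

$$(\mathbb E\|Y^pu\|^2)^{1/2p}\le2\sqrt{\sigma^2+2pv^2}+pR .$$

*Proof.* Let $1,\varphi_{j1},\varphi_{j2},\dots$ be an orthonormal basis of the real functions of $Y_j$. Products with one factor for each $j$ form an orthonormal basis of $L^2$. The *degree* of a product is its number of nonconstant factors.

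For $\lambda=(j,\alpha)$, let $a_\lambda$ act on factor $j$ by sending $\varphi_{j\alpha}$ to $1$ and every other basis function to $0$. Then $P_j=\sum_\alpha a_{j\alpha}^*a_{j\alpha}$ projects onto the products whose $j$-th factor is nonconstant, and $\mathcal N=\sum_jP_j$ multiplies by the degree.

Put $B_\lambda=\mathbb E[\varphi_\lambda Y_j]$. Then $\sum_\lambda B_\lambda^2=\mathbb EY^2$ and $\sum_\lambda\langle B_\lambda,Q\rangle^2=\mathbb E\langle Y,Q\rangle^2$. By duality, the latter gives $\|\sum_\lambda z_\lambda B_\lambda\|_F\le v\|z\|$.

Since $\mathbb EY_j=0$, multiplication by $Y$ on vector-valued functions equals $\mathcal C+\mathcal C^*+\mathcal D$, where

$$\mathcal C=\sum_\lambda B_\lambda a_\lambda^*,\qquad\mathcal D=\sum_jP_jY_jP_j .$$

Here $\mathcal C$ raises the degree by one, while $\mathcal D$ preserves it and satisfies $-R\mathcal N\preceq\mathcal D\preceq R\mathcal N$.

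Fix a vector-valued function $\psi$ and put $\psi_\lambda=a_\lambda\psi$. For any index set $\mathcal J$, define $t_{abc}=\sum_{\lambda\in\mathcal J}B_\lambda(a,b)\psi_\lambda(c)\in L^2$. By Cauchy–Schwarz,

$$\Big|\sum_{\lambda,\mu\in\mathcal J}\langle B_\lambda\psi_\mu,B_\mu\psi_\lambda\rangle\Big|=\Big|\sum_{a,b,c}\langle t_{abc},t_{acb}\rangle\Big|\le\sum_{a,b,c}\|t_{abc}\|^2\le v^2\sum_{\lambda\in\mathcal J}\|\psi_\lambda\|^2. \tag{3}$$

Now expand $\|\mathcal C\psi\|^2=\sum_{\lambda,\mu}\langle B_\lambda\psi,B_\mu a_\lambda a_\mu^*\psi\rangle$.

- If $\lambda$ and $\mu$ belong to the same factor $j$, then $a_\lambda a_\mu^*=\mathbf 1_{\lambda=\mu}(I-P_j)$. These terms total at most $\sigma^2\|\psi\|^2$.
- Otherwise $a_\lambda$ and $a_\mu^*$ commute, and the term equals $\langle B_\lambda\psi_\mu,B_\mu\psi_\lambda\rangle$. Write the sum of these terms as the sum over all pairs minus the sums within each factor, and apply (3) to each.

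We obtain

$$\|\mathcal C\psi\|^2\le\sigma^2\|\psi\|^2+2v^2\langle\psi,\mathcal N\psi\rangle .$$

So on functions of degree at most $p$, both $\mathcal C$ and $\mathcal C^*$ have norm at most $\sqrt{\sigma^2+2pv^2}$, and $\mathcal D$ has norm at most $pR$. The constant function $u$ has degree zero, and each multiplication by $Y$ raises the degree by at most one. The lemma follows. ∎

We record two consequences. First, if $Y$ is $d\times d$ and $L\ge1$, then with probability at least $1-de^{-L}$,

$$\|Y\|\le2\sigma+C\big(v\sqrt L+\sqrt{\sigma RL}+RL\big). \tag{4}$$

Indeed, summing the lemma over a basis and using Markov's inequality gives $\|Y\|\le e^{L/2p}\big(2\sqrt{\sigma^2+2pv^2}+pR\big)$ with that probability. Take $t=\min\{1,\,v\sqrt L/\sigma+\sqrt{RL/\sigma}\}$ and $p=\lceil L/t\rceil$, so that $e^{L/2p}\le1+t$. If $t<1$, use $\sqrt{\sigma^2+2pv^2}\le\sigma+pv^2/\sigma$. If $t=1$, use $\sigma\le v\sqrt L+\sqrt{\sigma RL}$.

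Second, suppose that the $Y_j$ are rectangular with $d$ columns, and that $\sigma^2$ bounds both $\|\mathbb EY^\top Y\|$ and $\|\mathbb EYY^\top\|$. The symmetric dilation $\hat Y$ has covariance at most $2v^2$. Moreover $\operatorname{tr}(Y^\top Y)^p=\sum_a\|\hat Y^pe_a\|^2$, where $a$ runs over the $d$ column coordinates. Hence for $p\ge\log d$,

$$\|Y\|_{L^{2p}}\le C(\sigma+v\sqrt p+Rp). \tag{5}$$

We also use the matrix Rosenthal inequality, which follows from [24, Theorem A.1] by symmetrization. For independent symmetric $d\times d$ matrices $T_j$ and $p\ge\max\{1,\log d\}$,

$$\Big\|\sum_j(T_j-\mathbb ET_j)\Big\|_{L^{2p}}\le C\sqrt p\,\Big\|\sum_j\mathbb ET_j^2\Big\|^{1/2}+Cp\Big(\sum_j\mathbb E\|T_j\|^{2p}\Big)^{1/2p}. \tag{6}$$

*Proof of Theorem 1.* Put $p=\lceil L\rceil$, $G=(\mathcal K+\theta)^{-1}$ and $\kappa=F\sqrt{L/\theta}=\eta/\sqrt{C_0}\le1$. The constants in Steps 1–5 do not depend on $C_0$. Let $\mathcal K_j$ be the covariance operator of $\bar X_j$, so that $\mathcal K=\sum_j\mathcal K_j$. We have

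$$\|\bar X_j\|_F\le2F,\quad\|\mathcal K_j\|\le F^2,\quad\|G\|\le\frac1\theta,\quad\|G\mathcal KG\|\le\frac1{4\theta},\quad\|\mathcal KG\|\le1 .$$

If a centered symmetric matrix $Y$ has covariance operator at most $\alpha\mathcal K$, then $\|\mathbb EY^2\|\le\alpha\sigma^2$. This holds because $\|Yu\|^2$ is a sum of squares of linear functionals of $Y$, and $\sum_j\mathbb E\bar X_j^2\preceq\sum_j\mathbb EX_j^2$.

*Step 1: the weights.* Fix a symmetric $Z$ with $\|Z\|_F\le2F$ and an index set $J$. The scalar $\langle Z,G\sum_{l\in J}\bar X_l\rangle$ has variance at most $F^2/\theta=\kappa^2/L$. Its independent summands are bounded by $4\kappa^2/L$. Lemma 1 in dimension one gives

$$\Big\|\Big\langle Z,G\sum_{l\in J}\bar X_l\Big\rangle\Big\|_{L^{2p}}\le C\kappa. \tag{7}$$

Hence $\Pr[\,|w_j-1|>eC\kappa\mid X_j]\le e^{-2L}$. The probability that this happens for some $j$ with $X_j\neq0$ is at most $qe^{-2L}\le\delta/4$.

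*Step 2: decomposition.* Define

$$W=\sum_{j\ne l}\big(X_j\langle\bar X_j,G\bar X_l\rangle-\mathcal K_jG\bar X_l\big).$$

Since $\sum_{j\ne l}\mathcal K_jG\bar X_l=\sum_l(\mathcal K-\mathcal K_l)G\bar X_l$ and $I-\mathcal KG=\theta G$,

$$\sum_jw_jX_j-\sum_j\mathbb EX_j=\sum_l\theta G\bar X_l+\sum_l\mathcal K_lG\bar X_l-W. \tag{8}$$

*Step 3: the main term.* The first sum in (8) has covariance operator $\theta^2G\mathcal KG$, which is at most $\mathcal K$ and has norm at most $\theta/4$. Its summands have norm at most $2F$. Note that $\sqrt{\theta L}=FL/\kappa$ and $\sqrt{\sigma FL}\le\kappa\sigma+FL/\kappa$. By (4), with probability at least $1-\delta/4$, this sum has norm at most $2\sigma+C\kappa\sigma+CFL/\kappa$.

*Step 4: the diagonal term.* The second sum has covariance operator $\sum_l\mathcal K_lG\mathcal K_lG\mathcal K_l\preceq(\kappa^2/L)^2\mathcal K$. Its summands have norm at most $2F\kappa^2/L$. By the matrix Bernstein inequality [4], its norm is at most $C(\kappa\sigma+F)$ with probability at least $1-\delta/4$.

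*Step 5: the quadratic term.* Let $W_J$ be the part of $W$ with $j\in J$ and $l\notin J$. Then $W$ is the average of $4W_J$ over all subsets $J$, so it suffices to bound $\|W_J\|_{L^{2p}}$ for fixed $J$.

Put $Q=G\sum_{l\notin J}\bar X_l$ and $T_j=X_j\langle\bar X_j,Q\rangle$ for $j\in J$. Given $Q$, the $T_j$ are independent, and $W_J=\sum_{j\in J}(T_j-\mathbb E[T_j\mid Q])$. By (7), $\sum_j\mathbb E\|T_j\|^{2p}\le q(CF\kappa)^{2p}$. Applying (6) conditionally on $Q$ gives

$$\|W_J\|_{L^{2p}}\le C\sqrt p\,\big\|V^{1/2}\big\|_{L^{2p}}+CpF\kappa,\qquad V=\sum_{j\in J}\mathbb E[T_j^2\mid Q]. \tag{9}$$

To bound $V$, we factor it. Let $\nu$ range over the pairs $(j,Z)$ with $j\in J$ and $Z$ a value of $X_j$. Write $Z_\nu=Z$ and

$$y_\nu=(SQ)_\nu:=\sqrt{\Pr[X_j=Z]}\;\langle Z-\mathbb EX_j,Q\rangle .$$

Then $S^*S=\sum_{j\in J}\mathcal K_j\preceq\mathcal K$, so the covariance matrix of $y$ has norm at most $\|\mathcal KG\|^2\le1$. Let $\Xi$ be the vertical stack of the matrices $y_\nu Z_\nu$. Then $V=\Xi^\top\Xi$. Moreover $\Xi$ is linear in $Q$, so it is a sum of independent centered matrices indexed by $l\notin J$. Its parameters are as follows.

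- By the variance bound of Step 1, $\mathbb E\,\Xi^\top\Xi\preceq(\kappa^2/L)\sum_j\mathbb EX_j^2$.
- For $u=(u_\nu)$, we have $\mathbb E\|\Xi^\top u\|^2=\mathbb E\|\sum_\nu y_\nu Z_\nu u_\nu\|^2\le\sum_\nu\|Z_\nu u_\nu\|^2\le F^2\|u\|^2$.
- For $\Phi=(\Phi_\nu)$, we have $\mathbb E\langle\Xi,\Phi\rangle^2\le\sum_\nu\langle Z_\nu,\Phi_\nu\rangle^2\le F^2\|\Phi\|_F^2$.
- The $l$-th summand has norm at most $F\|SG\bar X_l\|\le F^2/\sqrt\theta\le F/\sqrt L$.

By (5), $\|\Xi\|_{L^{2p}}\le C(\kappa\sigma/\sqrt L+F\sqrt L)$. Substituting in (9) gives $\|W\|_{L^{2p}}\le C(\kappa\sigma+FL)$. By Markov's inequality, $\|W\|\le C(\kappa\sigma+FL)$ with probability at least $1-\delta/4$.

Altogether, with probability at least $1-\delta$, the norm of (8) is at most $2\sigma+C\kappa\sigma+CFL/\kappa$, and the relevant weights are within $C\kappa$ of one. Choosing $C_0$ so that $C\kappa\le\eta$ completes the proof. ∎

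## Appendix B: Proofs of Subsection III-C

We use the following known results. Here $g$ and $g'$ are independent standard Gaussian vectors.

**(F1)** [8, Theorem 1.1] Positive semidefinite matrices $P_i$ of rank at most $r$ and norm at most $a$, with $\sum_iP_i=I$, admit signs $\chi_i$ with $\|\sum_i\chi_iP_i\|\le C\sqrt{a\log2r}$.

The conclusion extends to $\sum_iP_i\preceq2I$. Diagonalize $I-\frac12\sum_iP_i=\sum_b\lambda_bv_bv_b^\top$. Apply (F1) to the matrices $\frac12P_i\oplus0$, together with $t\ge1/a$ copies of $\frac1t(\lambda_bv_bv_b^\top\oplus e_be_b^\top)$ for each $b$. The second diagonal block bounds the average sign of each set of copies, and therefore bounds their contribution to the first block.

**(F2)** [9, Theorem 1.4] If symmetric $d\times d$ matrices satisfy $\sum_jB_j^2\preceq I$, then $\Pr[\|\sum_jg_jB_j\|<4]\ge e^{-3d}$.

**(F3)** [25] For a locally Lipschitz map $\Phi$ into a finite-dimensional normed space, $\mathbb E\|\Phi(g)-\mathbb E\Phi(g)\|\le\frac\pi2\,\mathbb E\|\sum_lg_l'\,\partial_l\Phi(g)\|$.

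**(F4)** By Talagrand's transportation inequality [26], $\mathbb E\operatorname{dist}(g,\mathcal E)^2\le2\log(1/\Pr[g\in\mathcal E])$.

**(F5)** The contraction principle with an offset [27]: for uniform signs $\chi_j$, a bounded set of vectors $t$ and a bounded function $f$,

$$\mathbb E\sup_t\Big[f(t)+\sum_j\chi_j|t_j|\Big]\le\mathbb E\sup_t\Big[f(t)+\sum_j\chi_jt_j\Big].$$

Throughout, $k=C_1(\log(2\tau)/\epsilon^2+\log(2d)/\epsilon)$ for a large constant $C_1$.

**Lemma 2.** *There are $n\le k\Lambda$ matrices $B_j$, each a positive multiple of some $M_i$, with $\|B_j\|=1/k$ and $\|\sum_jB_j-I\|\le\epsilon$.*

*Proof.* Let $k'=2^tk$ with $K/k'\le\epsilon/2$. Take $\lfloor k'\|M_i\|\rfloor$ copies of $M_i/(k'\|M_i\|)$ for each $i$. There are at most $k'\Lambda$ of these matrices, and their sum is within $\epsilon/2$ of $I$.

Sign them by (F1), keep the smaller sign class, and double its members. This changes the sum by plus or minus the signed sum. After $t$ such rounds, the total change is at most $\sum_{u\ge1}C\sqrt{\log(2\tau)/(2^uk)}\le\epsilon/2$. In particular, all intermediate sums are at most $2I$, as (F1) requires. ∎

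Let $\mathcal Z=\{z\in\mathbb R^n:\|\sum_jz_jB_j\|\le\epsilon\}$. If $\epsilon\le\tau^{-2}$, put $x=g$. Otherwise let $x_j$ be $g_j$ clipped to $[-1,1]$. In both cases $x$ is an odd $1$-Lipschitz function of $g$, and $\mu:=\mathbb E|x_j|\ge1/2$.

**Lemma 3.** $\log(1/\Pr[x\in\mathcal Z])\le3\epsilon^{3/2}k\Lambda$.

*Proof.* Note that $\sum_jB_j^2\preceq(2/k)I$ and $\epsilon^2k\ge1$. If $\epsilon\le\tau^{-2}$, the claim follows from (F2), because $d\le\tau\Lambda\le\epsilon^{3/2}k\Lambda$.

Otherwise put $h=\lceil\epsilon^{-2}\rceil\le\tau^4$. If $d\le2\tau^2h^3$, then $\log2d\le C\log2\tau$, and the matrix Khintchine inequality [4] gives $\Pr[x\in\mathcal Z]\ge1/2$. We may therefore assume $\Lambda\ge d/\tau>2\tau h^3$.

Say that $j\ne l$ *conflict* if $\operatorname{tr}(B_jB_l)>(kh)^{-2}$. Since $\sum_l\operatorname{tr}(B_jB_l)\le2\tau/k$, each index has at most $2\tau kh^2\le k\Lambda/h$ conflicts. Color the conflict graph greedily, and cut each color class into groups of size $h$ and at most one smaller group. The number $\gamma$ of groups satisfies

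$$\gamma\le n/h+k\Lambda/h+1\le3\epsilon^2k\Lambda .$$

Within a group $J$, the block matrix $(B_j^{1/2}B_l^{1/2})_{j,l\in J}$ has diagonal blocks of norm $1/k$ and other blocks of norm at most $1/(kh)$. Its norm equals $\|\sum_{j\in J}B_j\|$, which is therefore at most $2/k$.

Fix any $x\in[-1,1]^n$, and form the matrices $\sum_{j\in J}x_j^+B_j\oplus\sum_{j\in J}x_j^-B_j$, one for each group. They are positive semidefinite, have rank at most $h\tau$ and norm at most $2/k$, and sum to at most $2I$. Since $\log(2h\tau)\le5\log2\tau$, (F1) shows that changing the sign of $x$ on some set of groups moves it into $\mathcal Z$. Each of the $2^\gamma$ such sign changes preserves the law of $x$. Hence $\Pr[x\in\mathcal Z]\ge2^{-\gamma}$. ∎

Write $x=z+y$, where $z$ is the Euclidean projection of $x$ onto $\mathcal Z$. Then $y$ is an odd $1$-Lipschitz function of $g$, so $\mathbb Ey_j^2\le1$ by the Gaussian Poincaré inequality. By (F4) and Lemma 3,

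$$\mathbb E\|y\|^2\le6\epsilon^{3/2}k\Lambda. \tag{10}$$

**Lemma 4.** *For any index set $J$, the matrix $\Phi=\sum_{j\in J}y_j^2B_j$ satisfies $\mathbb E\|\Phi\|\le2\|\mathbb E\Phi\|+C\log(2d)/k$.*

*Proof.* The Jacobian of $y$ is a contraction almost everywhere, so

$$\sum_l(\partial_l\Phi)^2\preceq4\sum_{j\in J}y_j^2B_j^2\preceq\frac4k\Phi .$$

By (F3) and the matrix Khintchine inequality, $\mathbb E\|\Phi\|\le\|\mathbb E\Phi\|+C\sqrt{\mathbb E\|\Phi\|\log(2d)/k}$. Rearranging proves the lemma. ∎

*Proof of Theorem 2.* It suffices to prove $\mathbb E[\mathrm{err}]\le C\epsilon$ and then rescale $\epsilon$.

*The network.* Let $\mathcal B=\{j:\mathbb Ey_j^2>\epsilon\}$, and let $\mathcal G$ be its complement. By (10), $|\mathcal B|\le6\sqrt\epsilon\,k\Lambda$. Assign the block underlying $B_j$ to $\lceil1/\rho\rceil$ new servers if $j\in\mathcal G$, and to $\lceil1/\rho\rceil\lceil\log(1/\epsilon)\rceil$ new servers if $j\in\mathcal B$. Then $q\le Ck\Lambda$.

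Call $j$ *missing* if none of its servers responds. These events are independent. They have probability at most $\epsilon$ on $\mathcal B$ and at most $1/e$ on $\mathcal G$. Discarding responses can only increase $\mathrm{err}$, so we may assume that the probability is exactly $1/2$ on $\mathcal G$.

Let $\mathcal M$ be the set of missing indices in $\mathcal B$, and put $\omega=\|\sum_{j\in\mathcal M}B_j\|$. The matrix Chernoff bound [4] gives $\mathbb E\omega\le C(\epsilon+\log(2d)/k)\le C\epsilon$. From now on we condition on $\mathcal M$.

*Duality.* For symmetric $Q$, write $t_j=\langle Q,B_j\rangle$, so that $|t_j|\le\langle|Q|,B_j\rangle$. Consider the distance in operator norm from $\sum_jB_j$ to the span of the available $B_j$. By duality, it is the maximum of $\sum_jt_j$ over all $Q$ with $\|Q\|_*\le1$ and $t_j=0$ for every available $j$.

For $j\in\mathcal G$, let $\chi_j=1$ if $j$ is missing and $\chi_j=-1$ otherwise. Every such $Q$ then has $t_j\le(2\chi_j-1)|t_j|$. Let $\mathcal Q$ be the set of $Q$ with $\|Q\|_*\le1$ and $t_j=0$ on $\mathcal B\setminus\mathcal M$. It does not depend on $\chi$, and

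$$\mathrm{err}\le\epsilon+\omega+\sup_{Q\in\mathcal Q}\sum_{j\in\mathcal G}\big(2\chi_j|t_j|-|t_j|\big).$$

*Comparison.* By (F5), we may replace $\chi_j|t_j|$ by $\chi_jt_j$ in expectation. Couple $\chi_j=\operatorname{sign}x_j$ for $j\in\mathcal G$. Then $\mathbb E[x_j\mid\chi]$ equals $\mu\chi_j$ on $\mathcal G$ and $0$ on $\mathcal B$. By Jensen's inequality, the expected supremum is at most

$$\mathbb E\sup_{Q\in\mathcal Q}\Big[\frac2\mu\sum_{j=1}^nx_jt_j-\sum_{j\in\mathcal G}|t_j|\Big].$$

Substitute $x=z+y$, and use $2/\mu\le4$, $|\sum_jz_jt_j|\le\epsilon$ and $4|y_j|\le1+4y_j^2$. The last display is at most

$$4\epsilon+\omega+4\,\mathbb E\Big\|\sum_{j\in\mathcal G\cup\mathcal M}y_j^2B_j\Big\|.$$

The mean of this matrix has norm at most $2\epsilon+\omega$. Lemma 4 now gives $\mathbb E[\mathrm{err}\mid\mathcal M]\le C(\epsilon+\omega)$. Averaging over $\mathcal M$ completes the proof. ∎

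## Appendix C: Proofs of Subsection III-D

*Proof of Theorem 3.* Put $d'=d/\tau$. It suffices to give a separate matrix for each term. If distortion $\epsilon$ requires $t$ distinct blocks, then Markov's inequality gives $q\ge t/2$.

The first two constructions are matrices $A'$ with $d'$ columns and single-row blocks. Passing to $A'\otimes I_\tau$ preserves all distortions and gives $s=\tau$.

Both use the incidence matrix of the complete graph on $n$ vertices with one column deleted. Let $\mathcal L_c$ be the Laplacian with edge weights $c$, and let $\mathcal L$ be the unweighted Laplacian. Laplacian forms are invariant under adding constant vectors, so distortion $\epsilon$ means $-\epsilon\mathcal L\preceq\mathcal L_c-\mathcal L\preceq\epsilon\mathcal L$. In particular $\|\mathcal L_c-\mathcal L\|\le\epsilon n$. The off-diagonal entries of this difference are $1-c_e$.

*(i) The term $d'\log d'/\epsilon$.* Take $n=\lfloor1/(2\epsilon)\rfloor$. An absent edge produces an entry $1>\epsilon n$, so every edge is indispensable. Let $A'$ be the direct sum of $\lfloor d'/(n-1)\rfloor$ copies, completed by an identity matrix. It has $t=\Omega(d'/\epsilon)$ indispensable rows.

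Suppose that $q\le\frac18t\log t$. At least $t/2$ of these rows have at most $\frac14\log t$ expected responses. Since $1-u\ge e^{-2u}$ for $0\le u\le1/2$, each of them is absent with probability at least $t^{-1/2}$. Their presence is independent in a network, and negatively associated under sampling with replacement. So all are present with probability at most $e^{-\sqrt t/2}<1/2$.

*(ii) The term $d'/\epsilon^2$.* This is the familiar obstruction for complete graphs (cf. [5]). Take $n=d'+1$, and suppose that $c$ has $t\le n^2/8$ nonzero entries. Taking traces gives $\sum_ec_e\ge(1-\epsilon)\binom n2\ge n^2/4$. Cauchy–Schwarz on the support of $c$ yields

$$\epsilon^2n^3\ge\|\mathcal L_c-\mathcal L\|_F^2\ge2\sum_{e:\,c_e\ne0}(c_e-1)^2\ge\frac2t\Big(\frac{n^2}8\Big)^2 .$$

Hence in all cases $t\ge\min\{n^2/8,\ n/(32\epsilon^2)\}\ge d'/(32\epsilon^2)$.

*(iii) The term $d'\log\tau/\epsilon^2$, for $\tau\ge\epsilon^{-3}$.* We use the following result of [28]. Let $a_1,\dots,a_\tau$ be independent and uniform in $\{\pm1\}^n$, where $Cn\le\tau\le2^n$. With probability tending to one as $n\to\infty$, the convex hull of the $\pm a_i$ contains $c_1(B_\infty^n\cap\sqrt\lambda\,B_2^n)$. Here $\lambda=\log(\tau/n)$, the sets $B_\infty^n$ and $B_2^n$ are unit balls, and $c_1\in(0,1)$ is absolute.

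Take $n=\lfloor c_1^2\log\tau/(20\epsilon^2)\rfloor$. For small $\epsilon_0$ we have $100\log\tau\le n\le\tau^{3/4}$. So the result applies, and $\frac14\log\tau\le\lambda\le n$. By Hoeffding's inequality, we may also assume that each $a\in\{\pm a_i\}$ has $D_a\in[n/4,3n/4]$ positive entries.

Index $2\tau$ columns by the vectors $\pm a_i$. For $j\le n$, let block $j$ consist of the $\tau$ rows $e_a^\top$ with $a(j)=1$. The Gram matrix is $\operatorname{diag}(D_a)$, so $s\ge\tau/3$. Distortion $\epsilon$ means that $|\sum_j(1-c_j)(1+a(j))/2|\le\epsilon D_a$ for all $a$. Combining the conditions for $a$ and $-a$ gives $|\langle a,\mathbf 1-c\rangle|\le\epsilon n$.

Suppose that $c$ vanishes on a set $J$ with $|J|\ge n/2$. The convex hull contains $c_1\sqrt{\lambda/n}\,\mathbf 1_J$, so $c_1\sqrt{\lambda n}/2\le\epsilon n$. This contradicts the choice of $n$. At least $n/2$ blocks are therefore needed, and a direct sum of $d'/2$ copies needs at least $d'n/4$. ∎

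*Proof of Proposition 2.* First let the sampled rows $g_j$ be those of a $q\times d$ standard Gaussian matrix, with singular value decomposition $\sum_as_au_av_a^\top$. By [29], the empirical distribution of $t_a=(s_a-\sqrt q)/\sqrt d$ converges to the semicircle law on $[-1,1]$.

Fix $\eta\in(0,1)$. Let $f_\pm\ge0$ be nonzero Lipschitz functions supported on $\pm[1-\eta,1]$, and put $Y_\pm=\sum_af_\pm(t_a)s_a^{-2}v_av_a^\top$. Then

$$g_j^\top Y_\pm g_j=\sum_af_\pm(t_a)u_a(j)^2 .$$

This is twice a diagonal entry of an $O(d^{-1/2})$-Lipschitz function of the symmetric dilation of the Gaussian matrix. It is therefore $O(d^{-1/2})$-Lipschitz in the Frobenius norm. By exchangeability its mean $\mu_\pm$ does not depend on $j$, and $\mu_\pm=\Omega(1/k)$. Gaussian concentration and $k\le d^{1/4}$ show that, with probability tending to one,

$$g_j^\top Y_\pm g_j=\mu_\pm\big(1+o(k^{-1/2})\big)\qquad\text{for all }j.$$

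Summing over $j$ gives $\sum_af_\pm(t_a)=q\mu_\pm(1+o(k^{-1/2}))$.

Suppose that $w\ge0$ and $\|\sum_jw_jg_jg_j^\top-I\|\le\epsilon$, and put $\bar w=\sum_jw_j$. Testing against $Y_+$ and $Y_-$ gives

$$1+\epsilon\ge\bar w\Big(1+\frac{1-\eta}{\sqrt k}\Big)^2\big(1-o(k^{-1/2})\big),\qquad1-\epsilon\le\bar w\Big(1-\frac{1-\eta}{\sqrt k}\Big)^2\big(1+o(k^{-1/2})\big).$$

Dividing yields $\epsilon\ge(2-2\eta-o(1))/\sqrt k$, and $\eta$ was arbitrary.

To obtain a finite matrix, round each Gaussian coordinate to a finite symmetric grid that avoids zero, and normalize the resulting vector. This gives unit vectors $h_i$ with probabilities $\pi_i$. Their law is invariant under signed permutations, so $\sum_i\pi_ih_ih_i^\top=I/d$. The matrix with rows $\sqrt{d\pi_i}\,h_i^\top$ therefore has orthonormal columns and leverage score distribution $\pi$.

Take the grid so wide and fine that, with probability tending to one, each sampled projector is within $d^{-2}$ of $g_jg_j^\top/\|g_j\|^2$. Nonnegative weights on these projectors with distortion at most one sum to at most $2d$. Rounding thus changes their distortion by at most $2/d=o(k^{-1/2})$. ∎
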